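\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}

\title{Convergence and Finite Length on Convex Objectives:\\ An Exact Criterion for Momentum\\ with Completely Monotone Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integro-differential models of Adam write the momentum as a convolution of past gradients with a bounded, completely monotone kernel. We prove that the momentum flow, with or without bias correction, converges on every convex objective on $\mathbb R^n$ with a Lipschitz gradient and a minimizer, for all $n$, if and only if the kernel is integrable. In that case every trajectory has finite length, with no growth or Kurdyka--\L ojasiewicz condition. This remains true under any preconditioner that tends to a positive definite limit. For every non-integrable kernel, some smooth convex function on the plane has a bounded trajectory that does not converge. The method determines the length of every heavy-ball trajectory on a convex function with a minimizer, up to a dimensional constant. On smooth convex objectives it also gives finite length for the AdaGrad and RMSProp flows, for the Adam flow in its usual range of decay rates, and for the deterministic Adam iterates under an explicit step-size condition.
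\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{\theta\in\mathbb R^n} f(\theta),
\]
where $f$ is convex and attains its minimum, possibly on a large set. The gradient flow $\dot\theta=-\nabla f(\theta)$ solves it in a strong sense. Each trajectory converges, and its length is at most a dimensional constant times the initial distance to the minimizers \cite{MP,DDDL}.

The optimizers used in practice have memory. Heredia \cite{H} described AdaGrad, RMSProp and Adam by integro-differential equations, and placed their kernels in the family $K(t)=\int e^{-\lambda t}\,d\nu(\lambda)$. In this language momentum is the flow
\[
\dot\theta(t)=-\int_0^tK(t-s)\,\nabla f(\theta(s))\,ds ,
\]
and Adam multiplies the right-hand side by an adaptive preconditioner. Convergence to a point is obtained in \cite{H} from strong convexity, a \L ojasiewicz-type inequality, or finiteness of the critical set, and the momentum kernel analyzed there is exponential.

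This leaves two questions. Which kernels give convergence under convexity alone? Does finite length survive the introduction of memory? To our knowledge, the second question is unanswered even for the exponential kernel, that is, for the heavy ball. For Nesterov's flow, Ryu \cite{Ryu} recently showed that the answer is no.

Our contributions are the following.
\begin{itemize}
\item \textbf{Integrable memory gives finite length.} For an integrable kernel of the above form, every trajectory on every convex objective with a minimizer has finite length. If the gradient is Lipschitz, one may add any preconditioner with a positive definite limit (Theorem~\ref{thm:pos}).
\item \textbf{Integrability is necessary.} For every non-integrable kernel of this form, the momentum flow fails to converge on some $C^\infty$ coercive convex function on $\mathbb R^2$. Bias correction does not prevent this (Theorem~\ref{thm:neg}).
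\item \textbf{The length of the heavy ball.} With friction $\gamma$ and initial energy $E_0$, the length equals $\dist(\theta_0,\arg\min f)+\sqrt{E_0}/\gamma$ up to a dimensional factor. Nesterov's flow also has finite length once its damping coefficient exceeds a dimensional constant (Corollary~\ref{cor:hb}).
\item \textbf{Adaptive methods.} On smooth convex objectives we obtain finite length for the AdaGrad and RMSProp flows, and for the Adam flow when its decay rates satisfy $\lambda_2<4\lambda_1$ (Corollary~\ref{cor:adam}). The same holds for the Adam iterates under a step-size condition (Theorem~\ref{thm:disc}).
\end{itemize}

The plan of the paper is:
\begin{enumerate}[label=\textbf{Sec. \arabic*.},leftmargin=*,align=left]
\setcounter{enumi}{1}
\item \textbf{Optimization Algorithms.} The discrete methods.
\item \textbf{Continuous-Time Models.} The flows and their energy estimates.
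\item \textbf{Theoretical Framework.} The geometric estimate and both directions of the criterion.
\item \textbf{Discrete Dynamics.} Finite length of the iterates.
\end{enumerate}

\subsection{Notation}
\begin{itemize}
\item \textbf{Objective:} $Z=\arg\min f$, $\Phi=f-\min f$, and $\partial f$ is the subdifferential. We call $f$ \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz.
\item \textbf{Length:} $\len(\theta)$ is the total variation of a curve in the Euclidean norm. For a step function it is the sum of the norms of the jumps.
\item \textbf{Convolution:} Functions on $[0,\infty)$ are extended by zero when convolved. The Laplace transform is $\widehat u(s)=\int_0^\infty e^{-st}u(t)\,dt$.
\item \textbf{Constants:} $C_n$ depends only on $n$, and $C_{n,K}$ only on $n$ and $K$. Their values may change from line to line.
\end{itemize}

\subsection{Related Work}

\paragraph{Length of Gradient Curves:}
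Manselli and Pucci \cite{MP} bounded the length of steepest descent curves by showing that the future of such a curve lies in a cone. Their idea led to the theory of self-contracted curves and its relaxations \cite{DDDL,DDD}, and to length bounds for gradient descent \cite{GBR}. We use the cone argument, and the device of sorting by a finite net of directions, from this literature. The other standard route to finite length is the Kurdyka--\L ojasiewicz (KL) inequality, which can fail for smooth convex functions \cite{BDLM}.

\paragraph{Momentum:}
Alvarez \cite{Alv} proved that heavy-ball trajectories converge on convex objectives. Finite length is known under the KL inequality, and for convex functions with a growth condition \cite{BBJ}. Ryu \cite{Ryu} constructed a convex objective on which Nesterov's flow $\ddot\theta+(3/t)\dot\theta+\nabla f(\theta)=0$ converges along a path of infinite length.

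\paragraph{Adaptive Methods:}
The Adam differential equation and its energy were studied in \cite{BB,SG}, and nonlocal versions in \cite{H,H2}. General results on convergence to a single point rely on \L ojasiewicz-type assumptions \cite{BB,H2,IJ}. Under convexity alone, the AdaGrad iterates converge \cite{TP}. That proof uses variable-metric Fej\'er monotonicity \cite{CV}, which requires a summability condition on the changes of the metric and gives no length bound.

\paragraph{Equations with Memory:}
Vergara and Zacher \cite{VZ} constructed Lyapunov functions for gradient systems with memory and combined them with the \L ojasiewicz inequality. We use their kinetic energy in Proposition~\ref{prop:second}.

\medskip
Trajectories with momentum overshoot, so they need not be self-contracted. We therefore (a) compare them with gradient curves on dyadic time intervals, (b) show that the cone argument tolerates the resulting jumps at a linear cost, and (c) recover the length of the fast oscillations from the energy.

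\section{Optimization Algorithms}

Let $\beta_1\in[0,1)$ and $m_0=0$. The methods we consider have the form
\begin{equation}\label{eq:disc}
g_k=\nabla f(\theta_{k-1}),\qquad m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad \theta_k=\theta_{k-1}-P_km_k .
\end{equation}

\paragraph{Heavy Ball:} Polyak's method \cite{Pol} takes $P_k=\alpha I$ with $\alpha>0$.

\paragraph{Adam:} For $\beta_2\in(0,1)$, $\epsilon>0$ and $v_0=0$, Adam \cite{KB} takes
\begin{equation}\label{eq:adam}
v_{k,i}=\beta_2v_{k-1,i}+(1-\beta_2)g_{k,i}^2,\qquad
P_k=\frac{\alpha}{1-\beta_1^k}\diag\Big(\sqrt{v_{k,i}/(1-\beta_2^k)}+\epsilon\Big)^{-1}.
\end{equation}
The \emph{norm version}, used in \cite{H}, replaces $g_{k,i}^2$ by $\|g_k\|^2$. RMSProp is the case $\beta_1=0$ without the bias factors $1-\beta^k$. AdaGrad further replaces the moving average $v_k$ by a running sum.

\section{Continuous-Time Models with General Memory}

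\begin{definition}
A \emph{kernel} is a function $K(t)=\int_{[0,\infty)}e^{-\lambda t}\,d\nu(\lambda)$, where $\nu$ is a nonzero finite positive measure. We put $A(t)=\int_0^tK$ and $\|K\|_1=A(\infty)=\int\lambda^{-1}d\nu$.
\end{definition}

These are the nonzero bounded completely monotone functions. Examples are finite positive sums of decaying exponentials, and the powers $(1+t)^{-p}$, which are integrable exactly when $p>1$.

\begin{assumption}\label{ass}
The function $f:\mathbb R^n\to\mathbb R$ is convex and $Z\neq\emptyset$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. For a measurable matrix function $P$ we study
\begin{equation}\label{eq:P}
\dot\theta=-P(t)\,m,\qquad m=K*g,\qquad g(t)\in\partial f(\theta(t)),\qquad\theta(0)=\theta_0 .
\end{equation}
A solution is a locally absolutely continuous $\theta$ on $[0,\infty)$ with a measurable selection $g$. Then $g$ is locally bounded, $m$ is locally Lipschitz, and $\frac{d}{dt}f(\theta)=\langle g,\dot\theta\rangle$ almost everywhere.

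The \emph{momentum flow} is
\begin{equation}\label{eq:M}
\dot\theta=-a(t)\,K*g,\qquad\text{where } a\equiv1 \text{ or } a=1/A .
\end{equation}
The second choice is Adam's bias correction. For $L$-smooth $f$, Picard iteration gives a unique global solution of \eqref{eq:M}, because $aA$ is locally bounded. The \emph{adaptive flow} uses a second kernel $K_2$:
\begin{equation}\label{eq:A}
P=a\diag\big(\sqrt{a_2v_i}+\epsilon\big)^{-1},\qquad v_i=K_2*g_i^2\quad\text{or}\quad v_i=K_2*\|g\|^2 .
\end{equation}
Here $\epsilon>0$, and $a_2\equiv1$ or $a_2(t)=1/\int_0^tK_2$. The models in \cite{H} also shift the moments by one step, to mimic the indexing of the algorithm. We omit that shift and treat the algorithm itself in Section~\ref{sec:disc}.

\begin{proposition}[Energy]\label{prop:energy}
Let $P$ be diagonal, with positive, nonincreasing, locally absolutely continuous entries on $(0,\infty)$. Put $w_\lambda(t)=\int_0^te^{-\lambda(t-s)}g(s)\,ds$. Then
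\[
V=\Phi(\theta)+\frac12\int\langle w_\lambda,Pw_\lambda\rangle\,d\nu(\lambda)
\quad\text{satisfies}\quad
\dot V\le-\frac{\langle m,Pm\rangle}{\|K\|_1}\le0,
\]
where $1/\infty=0$. For \eqref{eq:M} one has $V(0^+)=\Phi(\theta_0)$.
\end{proposition}

\begin{proof}
Since $m=\int w_\lambda\,d\nu$ and $\dot w_\lambda=g-\lambda w_\lambda$, differentiation gives $\dot V\le-\int\lambda\langle w_\lambda,Pw_\lambda\rangle\,d\nu$. The Cauchy--Schwarz inequality gives the stated bound. The last claim follows from $a\|w_\lambda\|^2=O(t)$ as $t\to0$.
\end{proof}

An integrable kernel can be inverted. This splits the memory into a short part, which acts as inertia, and a small long part, which acts as a force.

\begin{proposition}[Second-order form]\label{prop:second}
Let $\|K\|_1=1$ and $\delta>0$. There are $c,R>0$ and integrable functions $\mu_1,\omega\ge0$, all depending only on $K$ and $\delta$, with the following properties. The function $\mu_1$ is supported in $[0,R]$. The function $\omega$ is bounded and nonincreasing, with $\int\omega\le\delta$. For a solution of \eqref{eq:P}, put
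\[
u=-m,\qquad \xi=cu+\mu_1*u,\qquad Q=\tfrac12\big(c\|u\|^2+\mu_1*\|u\|^2\big),\qquad M=c+\textstyle\int\mu_1 .
\]
Then $\|\xi\|^2\le2MQ$ and, almost everywhere,
\begin{equation}\label{eq:second}
\dot\xi+u+h=-g,\qquad \|h\|\le\delta\|u\|+\omega*\|u\|,\qquad \dot Q\le\langle u,\dot\xi\rangle .
\end{equation}
\end{proposition}

\begin{proof}
The function $\widehat K(s)=\int(s+\lambda)^{-1}d\nu$ is a nonzero Stieltjes function. Hence so is $1/(s\widehat K(s))$ \cite[Theorems 6.2 and 7.3]{SSV}. Evaluating the limits at $0$ and $\infty$, we get
\[
\frac1{s\widehat K(s)}=\frac1s+c+\widehat\mu(s),\qquad c=\frac1{K(0)},
\]
where $\mu$ is locally integrable, completely monotone, and tends to $0$. Thus $cK+\mu*K+1*K=1$, and so $cu+\mu*u+1*u=-1*g$.

Write $\mu=\mu_1+\mu_2$ with $\mu_2=\min(\mu,\mu(R))$. Differentiating gives the first identity in \eqref{eq:second}, with $h=\mu(R)u+\mu_2'*u$. Take $\omega=\min(|\mu'|,|\mu'(R)|)$. By convexity,
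\[
\textstyle\int\omega=\mu(R)+R|\mu'(R)|\le2\mu(R/2),
\]
which is at most $\delta$ for large $R$. This proves the bound on $h$.

For locally Lipschitz $y$ with $y(0)=0$ we have
\[
\frac d{dt}(\mu_1*y)(t)=\int_0^R\big(y(t)-y(t-r)\big)|\mu'(r)|\,dr .
\]
Applying this to $u$ and to $\|u\|^2$ gives
\[
\langle u,\dot\xi\rangle-\dot Q=\frac12\int_0^R\|u(t)-u(t-r)\|^2|\mu'(r)|\,dr\ge0 .
\]
The bound on $\xi$ is the Cauchy--Schwarz inequality.
\end{proof}

\begin{proposition}[Momentum controls the gradient]\label{prop:grad}
Let $K$ be integrable, let $f$ be $L$-smooth, and let $P$ be bounded on $[T_0,\infty)$. There is a bounded, nonincreasing, integrable $\omega_0$ such that $\|g(t)\|\le(\omega_0*\|m\|)(t)$ for $t\ge T_0+1$.
\end{proposition}

\begin{proof}
Moving a constant factor from $K$ to $P$, we may assume $\|K\|_1=1$. Let $\varphi$ be a smooth probability density supported in $[0,1]$. By $L$-smoothness,
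\[
\|g-\varphi*g\|(t)\le L\sup_{[T_0,\infty)}\|P\|\int_{t-1}^t\|m\| .
\]
By \eqref{eq:second} with $\delta=1$, we have $\varphi*g=-\dot\varphi*\xi-\varphi*u-\varphi*h$. Its norm is at most the convolution of $\|m\|$ with a bounded function that does not exceed $\omega(r-1)$ for $r\ge R+1$.
\end{proof}

\section{Theoretical Framework for Convex Objectives}

\subsection{General Estimates}

Let $S_t$ be the semigroup of $\dot y\in-\partial f(y)$. We use the following standard facts \cite[Chapter III]{Br}. Each $S_t$ is nonexpansive and fixes the points of $Z$. Orbits are Lipschitz. Their right speed is nonincreasing and equals the least norm of a subgradient. The objective is nonincreasing along orbits, and
\begin{equation}\label{eq:evi}
\|S_tx-y\|^2+2t\big(f(S_tx)-f(y)\big)\le\|x-y\|^2\qquad(x,y\in\mathbb R^n).
\end{equation}

The first lemma extends the classical length bound to gradient curves with jumps.

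\begin{lemma}[Gradient curves with jumps]\label{lem:jumps}
Let $x_0,\dots,x_J\in\mathbb R^n$ and $\tau_0,\dots,\tau_{J-1}>0$. Let $d_j$ be the length of $t\mapsto S_tx_j$ on $[0,\tau_j]$, and let $\rho_j\ge\|x_{j+1}-S_{\tau_j}x_j\|$. Then
\[
\sum_{j<J}d_j\le C_n\Big(\dist(x_0,Z)+\sum_{j<J}\rho_j\Big).
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $b_t=S_tx-x$. For $s\le t$, inequality \eqref{eq:evi} at time $s$ with $y=S_tx$ gives $\|b_s-b_t\|\le\|b_t\|$. Hence $\langle b_s,b_t\rangle\ge0$ and $\|b_s\|\le2\|b_t\|$.

Suppose that some $b_t$ is nonzero. Let $w$ be the point of least norm in the closed convex hull of the vectors $b_t/\|b_t\|$. By Carath\'eodory's theorem, $w$ is a convex combination of $n+1$ unit vectors with nonnegative inner products. So $\|w\|\ge2\kappa$, where $\kappa=1/(2\sqrt{n+1})$. Minimality gives $\langle w,b_t\rangle\ge\|w\|^2\|b_t\|$. Fix a finite $\kappa$-net $\mathcal N$ of the unit sphere. It follows that, for every $x$, some $v(x)\in\mathcal N$ satisfies
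\[
\langle v(x),S_tx-x\rangle\ge\kappa\|S_tx-x\|\qquad(t\ge0).
\]

Put $\sigma_j=\sum_{l<j}\rho_l$. For $j<l$, nonexpansiveness gives $\|x_l-S_{\tau_j+\dots+\tau_{l-1}}x_j\|\le\sigma_l-\sigma_j$. Therefore
\begin{equation}\label{eq:tel}
\tfrac\kappa2\|S_{\tau_j}x_j-x_j\|\le\langle v(x_j),x_l-x_j\rangle+\sigma_l-\sigma_j .
\end{equation}
Fix $v\in\mathcal N$. Sum \eqref{eq:tel} over the indices $j<J$ with $v(x_j)=v$, taking for $l$ the next such index, or $J$ for the last one. The right-hand side telescopes. All the $x_j$ lie within $\dist(x_0,Z)+\sigma_J$ of the minimizer nearest to $x_0$, so the sum is at most $2\dist(x_0,Z)+3\sigma_J$.

Summing over $\mathcal N$ proves the claim with chords in place of lengths. To obtain lengths, subdivide each time interval using jumps of size zero and take the supremum over subdivisions.
\end{proof}

We next consider a curve $z$ that is driven by subgradients taken at a nearby curve $\theta$. Fix $T>0$, and put $t_j=2^jT$ and $I_j=[t_j,t_{j+1}]$. On $[T,\infty)$, let $\theta$ be either locally absolutely continuous or a right-continuous step function. Let $z$ be locally absolutely continuous with
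\begin{equation}\label{eq:lag}
\dot z=-g+e,\qquad g(t)\in\partial f(\theta(t)).
\end{equation}
Define
\[
\ell_j=\len(\theta|_{I_j}),\quad r_j=\sup_{I_j}\|\theta-z\|,\quad e_j=\int_{I_j}\|e\|,\quad F_j=\Big(\int_{I_j}\Phi(\theta)\Big)^{1/2}.
\]

\begin{lemma}[Dyadic estimate]\label{lem:dyadic}
There is $\eta_n\in(0,1]$ such that, for $0<\eta\le\eta_n$ and every $J\ge0$,
\[
\sum_{j=0}^JF_j\le C_n\Big(\dist(z(T),Z)+\sum_{j=0}^J\zeta_j\Big),\qquad \zeta_j=e_j+\eta\,\ell_j+\frac{r_j}\eta .
\]
\end{lemma}

\begin{proof}
Let $y$ be absolutely continuous on $I_j$, and put $W=\frac12\|z-y\|^2-\frac12\|z-\theta\|^2$. Almost everywhere,
\[
\dot W=\langle\dot z-\dot y,\theta-y\rangle+\langle z-\theta,\dot\theta-\dot y\rangle .
\]
A jump of $\theta$ changes $W$ by at most $r_j$ times the size of the jump. Hence, for $t\in I_j$,
\begin{equation}\label{eq:W}
\tfrac12\|z-y\|^2(t)\le\tfrac12\|z-y\|^2(t_j)+\tfrac12r_j^2+r_j\big(\ell_j+\len(y)\big)+\int_{t_j}^t\langle\dot z-\dot y,\theta-y\rangle .
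\end{equation}

\noindent\textbf{(a) Comparison with gradient curves.}
Take $y_j(t)=S_{t-t_j}z(t_j)$ on $I_j$. Let $d_j$ be its length, and put $\rho_j=\sup_{I_j}\|z-y_j\|$. Monotonicity of $\partial f$ gives $\langle\dot z-\dot y_j,\theta-y_j\rangle\le\|e\|(r_j+\rho_j)$. So \eqref{eq:W} yields
\[
(\rho_j-e_j)^2\le(r_j+e_j)^2+2r_j(\ell_j+d_j),
\]
and therefore $\rho_j\le2\zeta_j+\eta d_j$. Apply Lemma~\ref{lem:jumps} to the points $z(t_0),\dots,z(t_{J+1})$. If $\eta_n$ is small, the terms $\eta d_j$ can be absorbed, and we obtain
\begin{equation}\label{eq:dsum}
\sum_{j\le J}(d_j+\rho_j)\le C_nX,\qquad X=\dist(z(T),Z)+\sum_{j\le J}\zeta_j .
\end{equation}

\noindent\textbf{(b) Values at the endpoints.}
Put $p_j=y_j(t_{j+1})$ and $b_j=\sqrt{t_j\Phi(p_j)}$. The speed of $y_j$ is nonincreasing, so $f$ has a subgradient of norm at most $d_j/t_j$ at $p_j$. Since $\|p_j-p_{j+1}\|\le\rho_j+d_{j+1}$, convexity gives
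\[
b_j^2\le\tfrac12b_{j+1}^2+d_j(\rho_j+d_{j+1}).
\]
Thus $b_j\le b_{j+1}/\sqrt2+d_j+\rho_j+d_{j+1}$. By \eqref{eq:evi} and \eqref{eq:dsum}, $b_J\le\dist(z(t_J),Z)\le C_nX$. Summing over $j<J$ gives $\sum_{j\le J}b_j\le C_nX$.

\noindent\textbf{(c) Values along $\theta$.}
Use \eqref{eq:W} with $y\equiv p_j$ and $t=t_{j+1}$. Since $\langle g,\theta-p_j\rangle\ge\Phi(\theta)-\Phi(p_j)$,
\[
F_j^2\le b_j^2+\tfrac12d_j^2+\tfrac12r_j^2+r_j\ell_j+e_j(r_j+\rho_j+d_j).
\]
Hence $F_j\le b_j+2(d_j+\rho_j+\zeta_j)$, and the claim follows from (a) and (b).
\end{proof}

The usual argument with the distance to a minimizer controls $\sum F_j^2$. Lemma~\ref{lem:dyadic} controls $\sum F_j$, which is the quantity that governs length. When a decreasing energy is available, it is used as follows.

\begin{lemma}[Lyapunov criterion]\label{lem:lyap}
In the setting of \eqref{eq:lag}, let $V\ge0$ be nonincreasing and put $N_j=\sqrt{t_jV(t_j)}$. For each $\Lambda\ge1$ there is $\delta=\delta(n,\Lambda)>0$ with the following property. If, for all $j\ge0$,
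\[
\ell_j\le\Lambda N_j,\qquad e_j+r_j\le\delta N_j,\qquad\int_{I_j}\big(V-\Phi(\theta)\big)\le\delta^2N_j^2,
\]
then $\sum_jN_j\le C_n\big(\dist(z(T),Z)+N_0\big)$. In particular, $\theta$ has finite length and $V(t)=o(1/t)$.
\end{lemma}

\begin{proof}
We have $N_{j+1}^2\le2\int_{I_j}V\le2F_j^2+2\delta^2N_j^2$. Put $\Sigma=\sum_{j\le J}N_j$. Lemma~\ref{lem:dyadic} with $\eta=\sqrt\delta$ gives
\[
\Sigma\le N_0+C_n\dist(z(T),Z)+C_n\Lambda\sqrt\delta\,\Sigma .
\]
Choose $\delta$ so that the last coefficient is at most $1/2$, and let $J\to\infty$.
\end{proof}

\subsection{Case I: Integrable Kernels}

\begin{theorem}[Finite length]\label{thm:pos}
Let Assumption~\ref{ass} hold, let $K$ be an integrable kernel, and let $\theta$ solve \eqref{eq:P}. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $P\equiv I$, or
\item $f$ is $L$-smooth and $P(t)$ tends to a symmetric positive definite matrix $P_\infty$.
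\end{enumerate}
Then $\theta$ has finite length and converges to a minimizer, and $\Phi(\theta(t))=o(1/t)$. In case (a),
\begin{equation}\label{eq:uniform}
\len(\theta)\le C_n\dist(\theta_0,Z)+C_{n,K}\sqrt{\Phi(\theta_0)} .
\end{equation}
\end{theorem}

\begin{proof}
Moving a constant factor from $K$ to $f$, we may assume $\|K\|_1=1$. In case (b), the substitution $\theta=P_\infty^{1/2}\tilde\theta$ reduces us to $P_\infty=I$. Let $\delta\in(0,1)$ be a small constant, to be chosen in terms of $n$. Below, $C$ denotes absolute constants.

\noindent\textbf{Step 1: energy with a small force.}
Use the notation of Proposition~\ref{prop:second}, and put
\[
z=\theta+\xi,\qquad E=\Phi(\theta)+Q,\qquad H=\|h\|+\|P-I\|\big(\|g\|+\|u\|\big).
\]
Since $\dot\theta=Pu$, equation \eqref{eq:lag} holds with $e=(P-I)u-h$, and $\|e\|\le H$. Also, by \eqref{eq:second},
\begin{equation}\label{eq:E}
\dot E\le\langle g,Pu\rangle-\langle u,g+u+h\rangle\le-\tfrac12\|u\|^2+\tfrac12H^2 .
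\end{equation}
Choose $T\ge\max(2R,2M/\delta^2)$ so large that, on $[T,\infty)$, we have $\|P\|\le2$ and
\begin{equation}\label{eq:H}
H\le2\delta\|u\|+\bar\omega*\|u\|,
\end{equation}
where $\bar\omega$ is nonincreasing and $\int\bar\omega\le2\delta$. In case (b) this is possible by Proposition~\ref{prop:grad}, because $P\to I$. In case (a) we have $H=\|h\|$, and $T$ depends only on $n$ and $K$.

\noindent\textbf{Step 2: the force on dyadic intervals.}
Define
\[
N_j^2=t_j\Big(\sup_{I_j}E+\int_{I_j}\|u\|^2\Big)\quad(j\ge-1),\qquad H_j^2=t_j\int_{I_j}H^2\quad(j\ge0).
\]
Fix $J$, and put $\Sigma=\sum_{j=0}^JN_j$ and $B=N_{-1}+N_0+\int_0^T\|u\|$. Note that $\int_{I_j}\|u\|\le N_j$.

For $t\in I_j$ with $0\le j\le J$, split the convolution in \eqref{eq:H} at time $t_{j-1}$. The earlier part is at most $\bar\omega(t_{j-1})(B+\Sigma)$. Young's inequality applies to the later part. This gives
\[
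H_j\le C\delta(N_{j-1}+N_j)+t_j\,\bar\omega(t_{j-1})(B+\Sigma).
\]
Since $\bar\omega$ is nonincreasing, $t_j\bar\omega(t_{j-1})\le4\int_{I_{j-2}}\bar\omega$. Hence
\begin{equation}\label{eq:Hsum}
\sum_{j=0}^JH_j\le C\delta(B+\Sigma).
\end{equation}

\noindent\textbf{Step 3: closing the estimate.}
For $j\ge0$, the choice of $T$ gives
\[
\ell_j\le2N_j,\qquad e_j\le H_j,\qquad r_j\le\delta N_j,\qquad\int_{I_j}Q\le\delta^2(N_{j-1}^2+N_j^2).
\]
The last bound uses that $\mu_1$ is supported in $[0,T/2]$. Integrate \eqref{eq:E} from $s\in I_j$ to a time in $I_{j+1}$, and average over $s$. We get
\[
N_{j+1}^2\le6F_j^2+6\int_{I_j}Q+3H_j^2+3H_{j+1}^2 .
\]
With \eqref{eq:Hsum}, this gives $\Sigma\le N_0+3\sum_{j\le J}F_j+C\delta(B+\Sigma)$. Lemma~\ref{lem:dyadic} with $\eta=\sqrt\delta$ now yields
\[
\Sigma\le C_n\big(\dist(z(T),Z)+B\big)+C_n\sqrt\delta\,\Sigma .
\]
The constant $C_n$ does not depend on $\delta$. Choose $\delta$ so that $\sqrt\delta\le\eta_n$ and $C_n\sqrt\delta\le1/2$. Letting $J\to\infty$, we obtain
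\[
\sum_{j\ge0}N_j\le C_n\big(\dist(z(T),Z)+B\big).
\]
So $\theta$ has finite length. Since $N_j\to0$, we have $t\Phi(\theta(t))\to0$, and the limit is a minimizer.

In case (a), Proposition~\ref{prop:energy} gives $\Phi(\theta)\le\Phi(\theta_0)$ and $\|u\|^2\le2K(0)\Phi(\theta_0)$. Therefore $B+\|z(T)-\theta_0\|\le C_{n,K}\sqrt{\Phi(\theta_0)}$, which proves \eqref{eq:uniform}.
\end{proof}

Part (a) needs no smoothness. Part (b) asks only that the preconditioner converge: no rate, monotonicity or bounded variation is required. We now turn to specific models.

\begin{corollary}[Inertial flows]\label{cor:hb}
Let $f\in C^1$ satisfy Assumption~\ref{ass}.
\begin{enumerate}[label=(\roman*)]
\item Let $\ddot\theta+\gamma\dot\theta+\nabla f(\theta)=0$ with $\gamma>0$, and put $E_0=\Phi(\theta_0)+\frac12\|\dot\theta(0)\|^2$. Then
\[
\frac13\Big(\dist(\theta_0,Z)+\frac{\sqrt{E_0}}\gamma\Big)\le\len(\theta)\le C_n\Big(\dist(\theta_0,Z)+\frac{\sqrt{E_0}}\gamma\Big).
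\]
\item There is $\gamma_n$ such that, for $\gamma\ge\gamma_n$, every solution $\theta\in C^1[0,\infty)$ of $\ddot\theta+(\gamma/t)\dot\theta+\nabla f(\theta)=0$ satisfies $\len(\theta)\le C_n\dist(\theta_0,Z)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases put $V=\Phi(\theta)+\frac12\|\dot\theta\|^2$.

(i) Rescaling time and $f$, we may assume $\gamma=1$. Then $\dot V=-\|\dot\theta\|^2$, and $z=\theta+\dot\theta$ satisfies \eqref{eq:lag} with $e=0$. We have
\[
\ell_j\le N_j,\qquad r_j^2\le\frac{2N_j^2}{T},\qquad\int_{I_j}\big(V-\Phi(\theta)\big)\le\frac{N_j^2}{2T} .
\]
So Lemma~\ref{lem:lyap} applies with $T=2/\delta(n,1)^2$. On $[0,T]$ we use $\|\dot\theta\|\le\sqrt{2E_0}$, and the upper bound follows. For the lower bound, the limit lies in $Z$, and $E_0=\int_0^\infty\|\dot\theta\|^2\le\sqrt{2E_0}\len(\theta)$.

(ii) Put $s=t^2/(2(\gamma-1))$ and $z=\theta+t\dot\theta/(\gamma-1)$. Then $dz/ds=-\nabla f(\theta)$. From $\dot V=-(\gamma/t)\|\dot\theta\|^2$ we get
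\[
\Big\|\frac{d\theta}{ds}\Big\|^2\le-\frac{dV}{ds},\qquad\|\theta-z\|^2\le\frac{4sV}{\gamma-1},\qquad V-\Phi(\theta)=-\frac s\gamma\frac{dV}{ds}.
\]
If $8/(\gamma-1)\le\delta(n,1)^2$, Lemma~\ref{lem:lyap} applies in the time $s$ for every $T>0$. Let $T\to0$.
\end{proof}

\begin{corollary}[Adaptive flows]\label{cor:adam}
Let $f$ be $L$-smooth and satisfy Assumption~\ref{ass}, and let $P$ be given by \eqref{eq:A}. In each of the following cases, a global solution has finite length and converges to a minimizer.
\begin{enumerate}[label=(\roman*)]
\item \textbf{General memory:} $K$ and $K_2$ are integrable, and $\nabla f(\theta(t))\to0$.
\item \textbf{Adam:} $K=\lambda_1e^{-\lambda_1t}$ and $K_2=\lambda_2e^{-\lambda_2t}$, with $0<\lambda_2<4\lambda_1$.
\item \textbf{AdaGrad with momentum:} $K$ is integrable, $K_2$ is constant, and $a_2\equiv1$.
\item \textbf{AdaGrad and RMSProp:} the flow is $\dot\theta=-Pg$, the kernel $K_2$ is arbitrary, and $a\equiv a_2\equiv1$.
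\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $v_i\to0$, so $P$ tends to a positive multiple of $I$. Apply Theorem~\ref{thm:pos}(b).

(ii) We use the energy $V=\Phi(\theta)+\langle m,Pm\rangle/(2\lambda_1)$ of \cite{BB,SG}. Since $e^{\lambda_2t}v_i$ is nondecreasing, $\frac d{dt}\log P_{ii}\le\lambda_2/2+o(1)$. Hence
\[
\dot V\le-\Big(1-\frac{\lambda_2}{4\lambda_1}-o(1)\Big)\langle m,Pm\rangle .
\]
So $\|g\|^2\le2L\Phi(\theta)$ is bounded, $P$ is bounded below, and $m\in L^2$. A convolution of two $L^2$ functions tends to zero, so Proposition~\ref{prop:grad} gives $g\to0$. Apply (i).

(iii) Put $G(t)=\|g\|_{L^2(0,t)}$. On $(0,t]$, the diagonal entries of $P$ are at least $1/(C(1+G(t)))$, with $C$ independent of $t$. Proposition~\ref{prop:energy} then gives $\int_0^t\|m\|^2\le C(1+G(t))$. By Proposition~\ref{prop:grad} and Young's inequality, $G^2\le C(1+G)$. So $g\in L^2$, and $P$ has a positive definite limit. Apply Theorem~\ref{thm:pos}(b).

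(iv) We have $\frac d{dt}\Phi(\theta)=-\langle g,Pg\rangle$ and $v_i\le K_2(0)G^2$. Again $G^2\le C(1+G)$, so $g\in L^2$, and $v_i$ converges by dominated convergence. After a diagonal change of variables, $P\to I$. Lemma~\ref{lem:lyap} applies for large $T$, with $z=\theta$, $e=(I-P)g$, $V=\Phi(\theta)$ and $\Lambda=3$.
\end{proof}

\subsection{Case II: Non-Integrable Kernels}

We now consider the momentum flow \eqref{eq:M} with $\|K\|_1=\infty$. A single gradient impulse then causes an unbounded displacement, so a convergent trajectory must cancel its impulses exactly. We record the consequences in two regimes:
\begin{itemize}
\item[(F)] $a\equiv1$ and $K(\infty)=0$;
\item[(N)] either $a\equiv1$ and $K(\infty)>0$, or $a=1/A$.
\end{itemize}

\begin{lemma}[Limits lie on the far side of $Z$]\label{lem:far}
In regime (F), let $f\in C^1$, and let $Z$ have nonempty interior. If $\theta(t)\to p$, then $p\in Z$ and $\langle p-\theta_0,y-p\rangle\le0$ for all $y\in Z$.
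\end{lemma}

\begin{proof}
As $s\downarrow0$,
\[
-\widehat K(s)\widehat g(s)=s\widehat\theta(s)-\theta_0\to p-\theta_0 .
\]
Since $\widehat K(s)\to\infty$, we get $\widehat g(s)\to0$. Thus $\nabla f(p)=\lim s\widehat g(s)=0$.

Let $y$ be an interior point of $Z$, and put $\psi=\langle g,p-y\rangle$. For $t$ beyond some $T$, the point $y+\theta(t)-p$ lies in $Z$, so $\psi(t)\ge0$ by convexity. Hence $\widehat\psi{}'(s)\le C:=\int_0^Tt|\psi(t)|\,dt$. As $\widehat\psi(0^+)=0$, this gives $\widehat\psi(s)\le Cs$. Therefore
\[
\langle p-\theta_0,y-p\rangle=\lim_{s\downarrow0}\widehat K(s)\widehat\psi(s)\le C\lim_{s\downarrow0}s\widehat K(s)=CK(\infty)=0 .
\]
Interior points are dense in $Z$, which completes the proof.
\end{proof}

This is the inequality that characterizes the projection of $\theta_0$ onto $Z$, with the sign reversed. In regime (F), memory pushes the limit away from the starting point.

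\begin{lemma}[Moment identities]\label{lem:moment}
In regime (N) there is a function $D$, integrable on bounded intervals and nonnegative on $[1,\infty)$, with the following property. Let $\psi$ be continuous on $[0,\infty)$ and eventually nonnegative. Suppose that $x(t)=-\int_0^ta\,(K*\psi)$ has a finite limit $x_\infty$. Then $\psi\in L^1$ and
\[
\int_0^\infty\psi=0,\qquad x_\infty=\int_0^\infty D\psi .
\]
\end{lemma}

\begin{proof}
By Fubini's theorem,
\[
x(t)=-\int_0^\infty G(t,s)\psi(s)\,ds,\qquad G(t,s)=\int_0^{(t-s)_+}a(s+r)K(r)\,dr .
\]
The function $G$ is nonincreasing in $s$. Moreover $G(t,1)\to\infty$; for $a=1/A$ this follows from $G(t,1)\ge\log(A(t)/A(1))$.

Put $D_t(s)=G(t,1)-G(t,s)$ for $t\ge1$. For $t>\max(1,s)$,
\[
\partial_tD_t(s)=a(t)\big(K(t-1)-K(t-s)\big),
\]
whose sign is opposite to that of $D_t(s)$. So $D_t(s)$ has a limit $D(s)$, and
\[
|D_t(s)|\le G(1,s)\quad(s<1),\qquad0\le D_t(s)\le G(s,1)\quad(s\ge1).
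\]
The first bound is integrable, since $\int_0^1G(1,s)\,ds=\int_0^1aA$. The second satisfies
\begin{equation}\label{eq:dom}
G(s,1)\le C\big(1+D(s)\big).
\end{equation}
Indeed, for $a\equiv1$ we have $D(s)=(s-1)K(\infty)$ and $G(s,1)\le(s-1)K(0)$. For $a=1/A$,
\[
D(s)\ge\int_0^{s-1}\big(a(1+r)-a(s+r)\big)K(r)\,dr\ge G(s,1)-1 .
\]

Now $x(t)/G(t,1)\to0$. The ratio $G(t,s)/G(t,1)$ tends to $1$, and it lies in $[0,1]$ for $s\ge1$. Fatou's lemma gives $\psi\in L^1$, and dominated convergence then gives $\int\psi=0$. Consequently $x(t)=\int D_t\psi$. Fatou's lemma now gives $D\psi\in L^1$. By \eqref{eq:dom} we may pass to the limit.
\end{proof}

\begin{theorem}[Failure of convergence]\label{thm:neg}
Let $K$ be a non-integrable kernel, and let $a\equiv1$ or $a=1/A$. There is a coercive convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient such that the solution of \eqref{eq:M} with $\theta_0=0$ is bounded and does not converge.
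\end{theorem}

\begin{proof}
Fix a convex $\chi\in C^\infty(\mathbb R)$ that vanishes exactly on $(-\infty,0]$ and has $\chi'=1$ on $[1,\infty)$. A \emph{wall} is a function of one of the forms
\[
\chi(\langle\mathbf n,x\rangle-c)\quad(\|\mathbf n\|=1,\ |c|\le2),\qquad\chi(\|x-q\|-r)\quad(\|q\|\le1,\ r\ge1).
\]
Let $\mathcal F$ be the set of coercive sums of walls with nonnegative summable weights. Derivatives of each positive order are bounded uniformly over all walls. So every $f\in\mathcal F$ is convex and $C^\infty$, with Lipschitz gradient. Its trajectory is bounded by Proposition~\ref{prop:energy}. By Gronwall's inequality, adding walls of total weight $\kappa$ changes $\theta$ and $g$ by $O(\kappa)$ on each bounded time interval.

Suppose, for a contradiction, that the trajectory from $0$ converges for every $f\in\mathcal F$. We will find a nonempty family $\mathcal G\subset\mathcal F$ with the following property.

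\begin{itemize}
\item[$(*)$] Let $f\in\mathcal G$, $T>0$ and $\sigma\in\{-1,1\}$. By adding walls of arbitrarily small total weight, one can obtain a member of $\mathcal G$ whose trajectory satisfies $\sigma\theta_1(t)>1/2$ for some $t>T$.
\end{itemize}

Here $\theta_1$ is the first coordinate. Granting $(*)$, construct successively $f_j\in\mathcal G$ and times $s_j>j$ at which the trajectory of $f_j$ satisfies $(-1)^j\theta_1(s_j)>1/2$. This inequality survives any addition of total weight at most some $\rho_j\in(0,1]$. At step $j+1$, add weight at most $2^{-j-1}\min_{l\le j}\rho_l$. The limit belongs to $\mathcal F$, and its trajectory satisfies all the inequalities. So it does not converge, a contradiction. It remains to prove $(*)$.

\medskip\noindent\textbf{Regime (F).}
For $j\ge1$ put $q_j=((-2)^{-j},0)$ and $r_j=1+3\cdot2^{-j}$. The sets
\[
Z_j=\{x:\ x_2\ge1/2,\ \|x-q_j\|\le r_j\}
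\]
decrease with $j$ and have nonempty interior. Let $\mathcal G$ consist of the functions
\[
\chi(1/2-x_2)+\sum_{j\in S}\kappa_j\,\chi(\|x-q_j\|-r_j),
\]
where $S$ is finite and nonempty and $\kappa_j>0$. Such a function has $Z=Z_j$ with $j=\max S$.

By Lemma~\ref{lem:far}, the limit $p$ belongs to the normal cone of $Z_j$ at $p$. Thus
\[
p=b\,(p-q_j)-b'\,(0,1)
\]
with multipliers $b,b'\ge0$, each of which vanishes unless its constraint is active. The second coordinate gives $(b-1)p_2=b'$, so $b\ge1$. The first gives $(b-1)p_1=b(-2)^{-j}$, so $b>1$ and $b'>0$. Both constraints are therefore active, and $p_1$ has the sign $(-1)^j$. Hence $(-1)^jp_1>\sqrt3/2$. Adding any positive multiple of the $j$-th disc wall, with $j$ large and $(-1)^j=\sigma$, proves $(*)$.

\medskip\noindent\textbf{Regime (N).}
Call a rectangle $\Omega=[l,r]\times[b_-,b_+]\subset[-1,1]^2$ \emph{admissible} if $l<-1/2$, $r>1/2$ and $b_-<b_+$. Put
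\[
\Psi_\Omega=\chi(x_1-r)+\chi(l-x_1)+\chi(x_2-b_+)+\chi(b_--x_2).
\]
Let $\mathcal G$ consist of those $f\in\mathcal F$ that equal a positive multiple of $\Psi_\Omega$ on an open neighborhood $U$ of an admissible $\Omega$. For such $f$, convexity gives $Z=\Omega$ and $\inf_{U^c}f>0$. By symmetry it suffices to treat $\sigma=-1$.

For any member of $\mathcal F$, the limit of the trajectory is a minimizer. Otherwise some component of $g$ would have a nonzero limit, contrary to Lemma~\ref{lem:moment}. So for $f\in\mathcal G$ the limit $p$ lies in $\Omega$. If $p_1<-1/2$ there is nothing to prove, so assume $p_1>l$.

Near $p$, at most one of each pair of opposite walls is active. Each component of $g$ is thus eventually nonnegative or eventually nonpositive. Lemma~\ref{lem:moment} gives $g\in L^1$ and $\int g=0$. The functions $w_\lambda$ of Proposition~\ref{prop:energy} are then uniformly bounded and tend to $0$ for every $\lambda\ge0$. Hence $V(t)\to0$. Enlarge $T$ so that $T\ge1$ and $V(T)<\inf_{U^c}f$. If $p_1<r$, enlarge it further so that $g_1=0$ on $[T,\infty)$.

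Choose a wall $\phi=\chi(\langle\mathbf n,x\rangle-c)$ with $\mathbf n_1>0$ and $\phi(p)>0$ as follows.
\begin{itemize}
\item If $p_1=r$, take $\mathbf n=(1,0)$ and $1/2<c<r$.
\item If $p_1<r$, fix $b\in(b_-,b_+)$ with $b\ne p_2$. Take a nearly horizontal line that strictly separates $p$ from the segment $[l,r]\times\{b\}$, tilted so that $\mathbf n_1>0$.
\end{itemize}
In both cases the interior of $\Omega\cap\{\phi=0\}$ contains an admissible rectangle $\Omega'$.

Let $\theta^\kappa$ and $g^\kappa$ be the trajectory and gradient for $f+\kappa\phi$. For small $\kappa$, the energy at time $T$ is still below $\inf_{U^c}f$. So $\theta^\kappa$ stays in $U$ after $T$. We claim that, for every small $\kappa>0$, we have $\theta_1^\kappa(t)<-1/2$ at some $t>T$. If not, then along a sequence $\kappa\to0$,
\[
g_1^\kappa\ge\kappa\,\partial_1\phi(\theta^\kappa)\ge0\quad\text{on }[T,\infty),
\]
and Lemma~\ref{lem:moment} applies to $g_1^\kappa$.

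If $p_1=r$, then Fatou's lemma and locally uniform convergence give
\[
r=\int Dg_1\le\liminf_{\kappa\to0}\int Dg_1^\kappa=\liminf_{\kappa\to0}\theta_1^\kappa(\infty)\le c<r,
\]
which is absurd. If $p_1<r$, then $\int_0^Tg_1=0$, so
\[
\kappa\int_T^\infty\partial_1\phi(\theta^\kappa)\le\int_T^\infty g_1^\kappa=-\int_0^Tg_1^\kappa=O(\kappa).
\]
Fatou's lemma gives $\int_T^\infty\partial_1\phi(\theta)<\infty$. This contradicts $\theta(t)\to p$ and $\partial_1\phi(p)>0$. The claim follows.

Finally, $f+\kappa\phi+\kappa'\Psi_{\Omega'}$ belongs to $\mathcal G$ for every $\kappa'>0$. For small $\kappa'$, its trajectory still satisfies $\theta_1(t)<-1/2$. This proves $(*)$.
\end{proof}

The two cases combine into the criterion announced in the introduction.

\begin{corollary}[Exact criterion]
Let $K$ be a kernel, and let $a\equiv1$ or $a=1/A$. The following are equivalent for the flow \eqref{eq:M}.
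\begin{enumerate}[label=(\roman*)]
\item $K$ is integrable.
\item For every $n$ and every convex $f$ on $\mathbb R^n$ with Lipschitz gradient and a minimizer, every trajectory has finite length and converges to a minimizer.
\item For every coercive convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient, every trajectory converges.
\end{enumerate}
\end{corollary}

\begin{proof}
If $K$ is integrable, then $a(t)$ has a positive limit, and Theorem~\ref{thm:pos}(b) gives (ii). Clearly (ii) implies (iii). Theorem~\ref{thm:neg} shows that (iii) implies (i).
\end{proof}

\section{Discrete Dynamics}\label{sec:disc}

Lemma~\ref{lem:lyap} allows step functions, so it applies to the algorithms at a fixed step size.

\begin{theorem}[Finite length of the iterates]\label{thm:disc}
Let $f$ be $L$-smooth and satisfy Assumption~\ref{ass}. Consider Adam \eqref{eq:disc}--\eqref{eq:adam}, in the coordinatewise or the norm version, with or without the bias factors. If
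\begin{equation}\label{eq:step}
\frac{\alpha L}{\epsilon}<2\,\frac{1-\beta_1\beta_2^{-1/4}}{1-\beta_1},
\end{equation}
then $\sum_k\|\theta_k-\theta_{k-1}\|<\infty$, the iterates converge to a minimizer, and $\Phi(\theta_k)=o(1/k)$. The same holds for the heavy ball $P_k=\alpha I$ if $\alpha L<2$.
\end{theorem}

\begin{proof}
For Adam, \eqref{eq:step} allows us to choose $b>\beta_1\beta_2^{-1/4}$ and $\bar p>\alpha/\epsilon$ such that
\[
\sigma:=\frac{1-b}{1-\beta_1}-\frac{L\bar p}2>0 .
\]
For the heavy ball, choose $b>\beta_1$ and $\bar p>\alpha$ with the same property.

Put $q_k=\langle m_k,P_km_k\rangle$. For Adam, the inequality $v_{k,i}\ge\beta_2v_{k-1,i}$ gives $P_k\preceq(\beta_2^{-1/2}+o(1))P_{k-1}$. So in both cases, for large $k$,
\[
\beta_1\langle m_{k-1},P_km_k\rangle\le\tfrac b2(q_{k-1}+q_k),\qquad\|P_km_k\|^2\le\bar p\,q_k .
\]
Substitute $g_k=(m_k-\beta_1m_{k-1})/(1-\beta_1)$ into
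\[
f(\theta_k)\le f(\theta_{k-1})-\langle g_k,P_km_k\rangle+\tfrac L2\|P_km_k\|^2 .
\]
For large $k$ we obtain
\begin{equation}\label{eq:Vk}
V_k\le V_{k-1}-\sigma q_k,\qquad V_k=\Phi(\theta_k)+\frac{b\,q_k}{2(1-\beta_1)} .
\end{equation}
Since $\|g_{k+1}\|^2\le2L\Phi(\theta_k)$, the gradients are bounded. So $P_k$ is bounded below by a positive multiple of $I$, and \eqref{eq:Vk} gives
\begin{equation}\label{eq:tail}
\sum_{l\ge k}\|m_l\|^2\le CV_k\qquad\text{for large }k .
\end{equation}
Hence $m_k\to0$ and $g_k\to0$. It follows that $P_k\to pI$, with $p=\alpha/\epsilon$ for Adam and $p=\alpha$ for the heavy ball.

We use the standard auxiliary sequence of the heavy-ball method \cite{GFJ}:
\[
z_k=\theta_k-\frac{p\beta_1}{1-\beta_1}m_k,\qquad z_k-z_{k-1}=-p\nabla f(\theta_{k-1})-(P_k-pI)m_k .
\]
Interpolate $z$ linearly, and put $\theta(t)=\theta_{\lfloor t\rfloor}$ and $V(t)=pV_{\lfloor t\rfloor}$. Then \eqref{eq:lag} holds for the objective $pf$. For a large integer $T$, estimate \eqref{eq:tail} and the Cauchy--Schwarz inequality give
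\begin{gather*}
\ell_j\le CN_j,\qquad e_j\le C\sup_{k\ge T}\|P_k-pI\|\,N_j,\\
r_j^2+\int_{I_j}\big(V-p\Phi(\theta)\big)\le CV(t_j)\le\frac CTN_j^2,
\end{gather*}
with $C$ independent of $T$ and $j$. So Lemma~\ref{lem:lyap} applies once $T$ is large enough, and it gives all the conclusions.
\end{proof}

For $(\beta_1,\beta_2)=(0.9,0.999)$, condition \eqref{eq:step} holds whenever $\alpha L\le1.99\,\epsilon$. For RMSProp it reads $\alpha L<2\epsilon$, which is the linear stability range at the minimizer of $L\theta^2/2$.

\section{Conclusion}

Among bounded completely monotone kernels, the total mass alone decides whether the momentum flow converges on all smooth convex objectives. Finite mass gives trajectories of finite length, however slowly the tail decays. Infinite mass allows non-convergence already in the plane, even after bias correction. The positive result rests on the stability of convex gradient curves under jumps. The same estimate handles the heavy ball, adaptive preconditioners, and the discrete algorithms.

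The results have limits. The counterexamples concern the momentum flow without second-moment normalization. For a general pair of integrable kernels, our result on the adaptive flow assumes that the gradient tends to zero. The theorem on the Adam iterates needs exact gradients and a step size of order $\epsilon/L$. Finally, our proof gives $C_n=e^{O(n\log n)}$, and we do not know the optimal dependence on the dimension.

\end{document}
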